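# Accurate Rankings Can Collapse Hiring When Firms Generate the Busy Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donahue, Immorlica and Lucier study a firm that chooses from a noisy ranking of candidates, each marked free or busy. We ask how many candidates are employed when those marks come from the choices of other optimizing firms. In our market of $N$ candidates, firms arrive at rate $\Lambda$ and draw independent Plackett-Luce rankings of accuracy $\theta$. Picking a busy candidate costs a factor $\gamma$ and changes no status, and jobs end at rate 1.

With one candidate of value 1, the rest of value 0, and a tie-breaking convention, there is a sharp threshold. If $e^\theta<\gamma$, every equilibrium has expected employment of order $\min(\Lambda,N)$. If $e^\theta>\gamma$ and $\Lambda\to\infty$ at most polynomially in $N$, every equilibrium has employment of order $\log\Lambda$, and we find its limit law.

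For general values in $[0,1]$ and $\Lambda$ at most a small multiple of $N$, what matters is the factor by which *doubling* the accuracy would improve the top-ranked candidate. If it exceeds $\gamma$ by a fixed margin, every equilibrium has expected employment $O(\log\Lambda)$. If it falls short by a fixed margin, always picking a free candidate is an equilibrium up to exponentially small error.

## 1 Introduction

Suppose you are recruiting from a ranked list that also shows who already has a job. An employed candidate is harder to attract, but someone else has chosen her, which is good news. Donahue, Immorlica and Lucier [5] analyze this tradeoff and show that it can be rational to skip free candidates in favor of a busy one.

Now suppose that the other recruiters reason as you do. A candidate becomes busy only when some firm is willing to take a free candidate. If every firm prefers candidates whom others have chosen, who does the choosing? Does the market keep creating jobs, or do firms compete over the same few people?

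We show that accuracy can decide the answer. With a weak ranking tool, employment keeps pace with demand. With a better one, it can grow only logarithmically in demand. In the superstar setting of [5], with the other candidates worth zero, the collapse even takes the superstar with it. Firms pursue busy candidates in the hope of finding her, and as a result she is almost always unemployed.

**Motivation:** The theory in [5] takes the probabilities of being busy as fixed. Its Appendix A simulates a ten-candidate market in which firms' choices generate the statuses, and finds best responses to two given strategies. We study the equilibria of such a market. With a fixed signal, better rankings make firms search *less* far down the list [5, Lemma 2]. In equilibrium, better rankings also strengthen the signal, and this second effect can shut down hiring.

**Summary:** Section 2 gives the model and Section 3 reviews earlier work. Section 4 describes equilibrium strategies in the superstar setting. Section 5 establishes the threshold and the limit law (Theorems 1 and 2). Section 6 treats general values when demand is a small fraction of the pool (Theorem 3), and Section 7 discusses limitations. Proofs are in the appendices.

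## 2 Model, notation, and assumptions

**Rankings:** Candidate $i\in[N]$ has value $v_i\in[0,1]$ and weight $w_i=e^{\theta v_i}$. The accuracy $\theta>0$ is $1/\beta$ in the notation of [5]. A Plackett-Luce ranking sorts the candidates in increasing order of independent exponential clocks $T_i$ with rates $w_i$.

**Market:** We use a continuous-time version of the market in [5, Appendix A]. Let $S$ be the set of busy candidates. We call $B=|S|$ the *employment* or the *level*.

1. Firms arrive as a Poisson process of rate $\Lambda$. Each draws a fresh ranking and sees only the statuses in ranked order.
2. A firm either **hires** the first free candidate $i$, earning $v_i$, or **poaches** the first busy candidate $j$, earning $v_j/\gamma$. Here $\gamma\ge1$.
3. A hired candidate becomes busy. A poached candidate stays busy, whether or not she changes jobs.
4. Each busy candidate becomes free at rate 1.

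Other positions never offer a better payoff, by the argument of [5, Theorem 7]. Exchanging two candidates of the same status preserves the status vector, and Plackett-Luce favors the order with the better one first. This holds conditionally on $S$, so correlation between statuses does not matter.

**Equilibrium:** A strategy assigns a probability of hiring to each status vector. The empty set is reachable from every state, so a strategy induces a unique stationary law, and all probabilities below refer to it. A strategy is an *$\varepsilon$-equilibrium* if an arriving firm can gain at most $\varepsilon$ in expectation by deviating. An *equilibrium* is the case $\varepsilon=0$.

Write $\pi_b=P(B=b)$, $\Pi_b=P(B\ge b)$ and $p_b=P(\text{hire}\mid B=b)$. Flow balance between adjacent levels gives
$$(b+1)\pi_{b+1}=\Lambda p_b\pi_b,\qquad\text{hence}\qquad \mathbb E B=\Lambda P(\text{hire}).\tag{1}$$
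In particular, the support of $B$ is an interval, and $B$ is stochastically dominated by a Poisson variable of mean $\Lambda$.

**Superstar model:** In Sections 4 and 5, one candidate has value 1 and all others have value 0. We write $\lambda=e^\theta$ and $\rho=\gamma/\lambda$. Constants $c,C>0$ there depend on $\lambda$ and $\gamma$ and may change from line to line.

## 3 Related work

The closest work is [5], from which we take the firm's decision problem, the window strategies and the market dynamics. That paper raises the connection to herding [1, 2] and mentions unemployment as a possible effect of poaching. It does not analyze equilibria.

The idea that congestion signals quality in a stationary equilibrium is well developed for queues. Veeraraghavan and Debo [10] study herding on the longer of two queues. Debo, Parlour and Rajan [4] and Cripps and Thomas [3] study learning from a single queue. We share their method of deriving beliefs from stationary laws. Our setting has many candidates, one public bit for each, and a private ranking of all of them.

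In labor economics, Lockwood [9] shows that employers' tests make unemployment duration informative to other employers. Kübler and Weizsäcker [8] study cascades driven by employment histories. The idea that employment status transmits earlier screening is therefore not ours. To our knowledge, the logarithmic law and the threshold are new.

Kleinberg and Raghavan [6] study firms that hire in sequence from noisy rankings. Kleinberg, Sinanaj and Tardos [7] prove a tight price of anarchy of 2 in a generalization of that model. There a hired candidate is unavailable to later firms, so the poaching that drives our results cannot occur.

## 4 Superstar: equilibrium strategies

It is convenient to count positions from the bottom, so that the top of the list has *height* $N$. Let $g(h)$ be the probability that the superstar has height $h$. Given that her height is at most $h$, it equals $h$ with probability $\lambda/(\lambda+h-1)$. Therefore
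$$g(N)=\frac{\lambda}{N+\lambda-1},\qquad \frac{g(h+1)}{g(h)}=1+\frac{\lambda-1}{h},\qquad \frac1M\sum_{h\le M}g(h)=\frac{g(M+1)}{\lambda}.\tag{2}$$

For $\pi_b>0$, let $x_b=P(B=b,\text{ superstar busy})$ and define
$$X_b=\frac{Nx_b}{b\pi_b},\qquad r_b=\frac{x_b/b}{(\pi_b-x_b)/(N-b)}=X_b\,\frac{N-b}{N-bX_b},\qquad R_b=\frac{r_b}{\gamma}.$$
The last two are defined for $1\le b\le N-1$. The quantity $r_b$ plays the role of the free-busy ratio of [5], but it now depends on the level.

**Lemma 1.** *Suppose $\pi_b>0$ and $1\le b\le N-1$. Let $h_F$ and $h_B$ be the heights of the first free and first busy candidates. Hiring is optimal exactly when $g(h_F)\ge R_b\,g(h_B)$, and poaching is optimal exactly when the reverse inequality holds.*

Up to ties, a best response is thus one of the window rules of [5]. If $R_b\ge1$, the firm hires when all busy candidates have height at most some $M$. If $R_b<1$, it hires when one of the top $k$ candidates is free, for some $k\ge1$.

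A *window equilibrium* is an equilibrium that mixes over these rules, with probabilities depending only on $B$. This restricts only how indifferent firms break ties.

**Proposition 1.** *An equilibrium exists for all values. In the superstar model, a window equilibrium exists.*

Next we ask what a hire reveals. When $\pi_{b+1}>0$, put
$$A_b=N\,P(\text{superstar is hired}\mid B=b,\text{ hire}),\qquad Z_b=\frac Nb\,P(\text{superstar is already busy}\mid B=b,\text{ hire}),$$
with the convention $Z_0=A_0$. These measure the newcomer and a typical incumbent, on a scale where a uniformly random candidate scores 1.

**Lemma 2.** *In a window equilibrium with $\pi_{b+1}>0$, the following hold.*

*(a) $A_b\ge1/\gamma$. If $b\le N/(2\lambda)$, then $A_b=\lambda+O((b+1)/N)$.*

*(b) If $b\ge1$, then $Z_b\le\rho\,(1+\frac{\lambda-1}{b})A_b$. If also $R_b\ge1$, then $Z_b\ge\rho A_b$.*

*(c) If $b\ge1$ and $R_b<1$, then $Z_b\ge X_b\,(N-b)/(N+\lambda-1)$.*

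So for $1\ll b\ll N$ and $R_b\ge1$, a hire brings in a newcomer who scores about $\lambda$, and it marks the incumbents down to about $\gamma$. The following identity tracks where the difference goes.

**Lemma 3.** *For $b\ge1$, let $d_b=b\pi_b(X_b-Z_{b-1})$, with $d_b=0$ when $\pi_b=0$. Under any strategy,*
$$d_b=\sum_{k\ge b}\pi_k\,(A_{k-1}-Z_{k-1})\qquad\text{and}\qquad d_b\le N\pi_b.$$

## 5 Superstar: employment

### 5.1 Below the threshold

**Theorem 1.** *Fix $1<\lambda<\gamma$. For all large $N$ and all $\Lambda>0$, every window equilibrium satisfies*
$$\mathbb EB\ge c\min(\Lambda,N),\qquad P(\text{superstar busy})\ge c\min(\Lambda/N,1).$$
*If $\Lambda\le cN$, then $\mathbb EB\ge(1-e^{-cN})\Lambda$.*

Since $\mathbb EB\le\min(\Lambda,N)$ under any strategy, employment has the largest possible order.

### 5.2 Above the threshold

**Theorem 2.** *Fix $\lambda>\gamma\ge1$. Let $N,\Lambda\to\infty$ with $\Lambda\le N^{O(1)}$, and put $\ell=(\lambda-1)\ln\Lambda$. Along every sequence of window equilibria, and for every $t>0$,*
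$$P(B\ge t\ell)\longrightarrow\Psi(t):=\exp\left(-\Big(\frac\lambda\gamma-1\Big)\int_0^t\frac{du}{u\,(e^{1/u}-1)}\right).$$
*Moreover, $P(\text{superstar busy})\to0$.*

The function $\Psi$ decreases continuously from 1 to 0. Employment is therefore of exact order $\log\Lambda$ in probability, and it fluctuates on that same scale.

For example, take $\Lambda=N/2$. Any fixed increase in accuracy across $e^\theta=\gamma$ takes employment from order $N$ to order $\log N$. It also takes the superstar's chance of having a job from a positive constant to $o(1)$.

Informally, Lemmas 2 and 3 give
$$R_b\approx1+\Big(\frac\lambda\gamma-1\Big)\frac{\Pi_b}{b\pi_b}.$$
A firm hires only if all $b$ busy candidates fall in the bottom fraction $R_b^{-1/(\lambda-1)}$ of its list. For hires to balance separations, this must have probability $\Lambda^{-1+o(1)}$, which forces $R_b\approx e^{\ell/b}$. Equating the two expressions gives the hazard rate of $\Psi$.

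### 5.3 Hiding the signal

Concealing statuses, an intervention suggested in [5], removes the collapse.

**Proposition 2.** *If firms cannot see statuses, the unique equilibrium of the superstar model is to pick the top-ranked candidate. Statuses are then independent, and $\mathbb EB=\Theta(\min(\Lambda,N))$ for every fixed $\lambda>1$.*

## 6 Beyond superstar

For general values, the expected value of the top-ranked candidate is
$$m(\theta)=\frac{\sum_iv_ie^{\theta v_i}}{\sum_ie^{\theta v_i}}.$$
When most candidates are free, the first free candidate is worth about $m(\theta)$. The first busy candidate has been selected twice, once when she was hired and again by the current ranking. Her weight is in effect squared, so she should be worth about $m(2\theta)$.

**Theorem 3.** *Fix $\theta>0$, $\gamma\ge1$ and $\Delta>0$. There are $a,c,C>0$ such that the following hold for all $N$, all values in $[0,1]$, and all $2\le\Lambda\le aN$.*

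1. *If $m(2\theta)/\gamma\ge m(\theta)+\Delta$, then every $\varepsilon$-equilibrium has $\mathbb EB\le C(\ln\Lambda+\varepsilon\Lambda)$. Every exact equilibrium also has $P(B>k)\le C\Lambda e^{-ck}$ for all $k\ge1$.*
2. *If $m(2\theta)/\gamma\le m(\theta)-\Delta$, then hiring whenever possible is a $Ce^{-c\Lambda}$-equilibrium, and it has $\mathbb EB\ge(1-e^{-cN})\Lambda$.*

No tie-breaking convention is needed here. In the superstar model, $m(2\theta)/m(\theta)\to\lambda$, so the thresholds agree. Theorem 3 does not cover that model, however, because its margin $\Delta$ is of order $1/N$.

As an example, let 1% of candidates have value 1 and the rest value 0, with $\gamma=3$. At $e^\theta=2$, $10$ and $100$, the ratio $m(2\theta)/m(\theta)$ is about $1.96$, $5.48$ and $1.97$. Part 1 applies at the middle accuracy, and part 2 at the other two.

The difficulty in the proof is that firms may hire only on very rare status vectors, which could distort both who is hired and who is passed over. Two lemmas rule this out. For a nonempty set $G$, write $\langle f\rangle_G=\sum_{i\in G}w_if_i\big/\sum_{i\in G}w_i$.

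**Lemma 4.** *For $\eta\in(0,1]$ there is $c=c(\theta,\eta)>0$ with the following property. Fix the busy set. Let $G\neq\emptyset$ be this set or its complement, and let $I$ be the top-ranked member of $G$. For every event $H$ determined by the status vector and an independent coin, and every $f:G\to[-1,1]$,*
$$\big|\mathbb E[f_I;H]-\langle f\rangle_G\,P(H)\big|\le\eta P(H)+2e^{-c|G|}.$$

In words, only an exponentially unlikely observation can say much about who leads a large group.

**Lemma 5.** *For $\eta\in(0,1]$ there are $a,c,C>0$, depending on $\theta$ and $\eta$, such that under any strategy with $\Lambda\le aN$,*
$$P\big(B=b,\ |\langle v\rangle_S-m(2\theta)|>\eta\big)\le Ce^{-cb}\qquad(b\ge1).$$

## 7 Discussion

**Implications:** A busy mark is valuable because it records an earlier firm's screening, and a firm that poaches adds no such record. Our thresholds identify when a second round of screening is worth more than the busy penalty. Past that point, in the regimes of Theorems 2 and 3, additional demand goes almost entirely into poaching.

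**Assumptions:** We use independent rankings and a fixed penalty. There are no wages, and a firm does not account for losing its worker to a later poacher. Our results concern employment, and we make no claim that firms are worse off.

**Extensions:** We have not treated the critical case $\lambda=\gamma$. Beyond the superstar model, we have not proved a matching lower bound in part 1 of Theorem 3, shown that every exact equilibrium has high employment in part 2, or handled $\Lambda>aN$.

## A Proofs for Section 4

By (2), $g(h)$ is proportional to $\Gamma(h+\lambda-1)/\Gamma(h)$. Hence, uniformly in $h$ as $N\to\infty$,
$$g(h)/g(N)\le C(h/N)^{\lambda-1},\qquad g(h)/g(N)=(h/N)^{\lambda-1}+o(1).\tag{3}$$
Also by (2), $g(N-b)/g(N)=1-O(b/N)$ for $b\le N/2$.

**Proof of Lemma 1.** Rankings have full support, so if $\pi_b>0$ then every busy set of size $b$ has positive probability. Thus $0<r_b<\infty$.

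Let $U$ be the set of busy heights. Given $B$ and the superstar's height and status, the other busy heights form a uniformly random subset. So for $|U|=b$,
$$P(U,\text{ superstar at height }h)=\binom Nb^{-1}\frac{\pi_bX_b}{r_b}\;g(h)\,r_b^{\mathbf 1[h\in U]}.\tag{4}$$
The payoffs from hiring and poaching are therefore proportional to $g(h_F)$ and $r_bg(h_B)/\gamma$. ∎

**Proof of Proposition 1.** The stationary law is unique, so it depends continuously on the strategy. A firm's payoff is jointly continuous and is linear in its own strategy. Kakutani's theorem gives an equilibrium.

In the superstar model, apply the same argument to mixtures of window rules, one mixture for each level. By Lemma 1, this class always contains an unrestricted best response. ∎

Below, $P^\circ$ and $\mathbb E^\circ$ refer to a uniformly random $b$-subset $U\subseteq[N]$. We write $g(U)=\sum_{h\in U}g(h)$, and $H$ is the event of hiring. Every window rule with $P^\circ(H)>0$ satisfies
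$$\mathbb E^\circ[g(U)\mid H]\le\mathbb E^\circ g(U)=b/N.\tag{5}$$
For $H=\{U\subseteq[M]\}$, this holds because $g$ is increasing. For the other rules, conditioning on $H^c$ puts the top $k$ heights in $U$ and leaves the rest uniform, which can only raise the mean of $g(U)$.

**Proof of Lemma 2.** (a) When a firm hires, the chosen position is at least $1/\gamma$ times as likely as any other to hold the superstar. So $A_b\ge1/\gamma$.

For $b\ge1$, its posterior probability is $g(h_F)/(1-g(U)+r_bg(U))$. Here $g(U)\le b\lambda/N\le1/2$. On $H$ we have $r_bg(U)\le\gamma b\,g(h_F)\le\gamma\lambda b/N$. Since $N-b\le h_F\le N$, the estimate follows. For $b=0$ it is immediate from (2).

(b) By (4),
$$\frac{Z_b}{A_b}=\frac{r_b\,\mathbb E^\circ[g(U);H]}{b\,\mathbb E^\circ[g(h_F);H]}.$$
It suffices to bound this ratio for each optimal window rule that sometimes hires.

If $R_b\ge1$, the rule is $\{U\subseteq[M]\}$, where $b\le M\le N-1$ and $R_bg(M)\le g(N)\le R_bg(M+1)$. By (2), the ratio equals $\rho R_bg(M+1)/g(N)$. This lies between $\rho$ and $\rho(1+(\lambda-1)/M)$.

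If $R_b<1$, then $g(h_F)\ge R_bg(N)$ on $H$. By (5), the ratio is at most $\gamma/(Ng(N))=\rho(1+(\lambda-1)/N)$.

(c) The firm hires whenever the top candidate is free, and $P(B=b,H)\le\pi_b$. By (4) and (2),
$$Z_b\ge\frac NbX_b\,\mathbb E^\circ[g(U);N\notin U]=X_b\,(N-b)\,\frac{g(N)}{\lambda}.\qquad∎$$

**Proof of Lemma 3.** By (1), the upward flow from level $b$ is $(b+1)\pi_{b+1}$. Equate the outflow and inflow of the set $\{B=b,\text{ superstar busy}\}$:
$$bx_b+(b+1)\pi_{b+1}\frac{bZ_b}N=b\pi_b\,\frac{(b-1)Z_{b-1}+A_{b-1}}N+bx_{b+1}.$$
Multiply by $N/b$ and use $Nx_b=b\pi_bX_b$. This gives $d_b-d_{b+1}=\pi_b(A_{b-1}-Z_{b-1})$, and we sum using $d_{N+1}=0$. Finally, $d_b\le Nx_b\le N\pi_b$. ∎

We also need bounds on the hiring probability.

**Lemma 6.** *Consider a window equilibrium with $\pi_b>0$ and $1\le b\le N-1$.*

*(a) If $R_b\ge1$, then $p_b\le(M/N)^b$, where $M$ is the largest height with $R_bg(M)\le g(N)$, or $0$ if there is none.*

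*(b) If $b\le N/(2\lambda)$, $b\le M\le N-1$ and $R_bg(M)<g(N)$, then*
$$p_b\ge\frac{((M-b)/N)^b}{2(1+r_bb/N)}.$$

*Proof.* By (4),
$$p_b=\frac{\mathbb E^\circ[1+(r_b-1)g(U);H]}{1+(r_b-1)b/N}.$$
In (a) we have $r_b\ge1$, so (5) gives $p_b\le P^\circ(H)\le(M/N)^b$. In (b), $H$ contains $\{U\subseteq[M]\}$, and the integrand is at least $1-g(U)\ge1/2$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 1

Fix $\lambda<\lambda_1<\lambda_2<\lambda_3<\gamma$. For a small enough constant $\delta>0$ and all large $N$, the following hold at every level $b\le2\delta N$ where the quantities are defined.

- **(i)** $A_b\le\lambda_1$ and $\rho A_b\ge\lambda_2$. This is Lemma 2(a).
- **(ii)** If $X_b\le\lambda_3$, firms always hire, and so $Z_b=X_b$. Indeed, $r_b\le\lambda_3/(1-2\delta\lambda_3)$, which gives $R_bg(N)<g(N-b)$.
- **(iii)** If $X_b\ge\lambda_2$, then $Z_b\ge\lambda_2$. For $X_b\le\lambda_3$, use (ii). Otherwise, use Lemma 2(b) and (i) when $R_b\ge1$, and Lemma 2(c) when $R_b<1$.

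We claim that
$$P(\text{poach})\le C\,P(B>\delta N).\tag{6}$$
Let $b_0$ be the first level in $[1,\delta N]$ with $X_{b_0}\ge\lambda_2$. Firms always hire below $b_0$. If there is no such level, they always hire up to level $\delta N$ and (6) holds.

Otherwise $Z_{b_0-1}<\lambda_2\le X_{b_0}$, and Lemma 3 gives
$$d_{b_0+1}=\pi_{b_0}\big[(b_0-1)(X_{b_0}-Z_{b_0-1})+X_{b_0}-A_{b_0-1}\big]\ge(\lambda_2-\lambda_1)\pi_{b_0}>0.$$

Suppose $X_b\ge\lambda_2$ and $d_{b+1}>0$, with $b\le2\delta N$. Then $\pi_{b+1}>0$ and $X_{b+1}>Z_b\ge\lambda_2$. Moreover,
$$d_{b+2}=d_{b+1}+\pi_{b+1}(Z_b-A_b)\ge d_{b+1}+(\lambda_2-\lambda_1)\pi_{b+1}.$$
By induction, every integer $K\in(\delta N,2\delta N]$ satisfies
$$(\lambda_2-\lambda_1)\,P(b_0\le B<K)\le d_K\le N\pi_K.$$
Some such $K$ has $N\pi_K\le C\,P(B>\delta N)$, which proves (6).

If the right side of (6) is at most $1/2$, then $\mathbb EB\ge\Lambda/2$ by (1). Otherwise $\mathbb EB\ge\delta N\,P(B>\delta N)\ge cN$.

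When $\Lambda\le\delta N/4$, Poisson domination gives $P(B>\delta N)\le e^{(e-1)\Lambda-\delta N}\le e^{-\delta N/2}$. With (1) and (6), this proves the last claim of the theorem.

Finally, the probability that the superstar is busy equals the rate at which she is hired. By Lemma 2(a) and (1), this rate is at least $\mathbb EB/(\gamma N)$. ∎

### B.2 Proof of Theorem 2

Note that $\ell\to\infty$ and $\ell=O(\log N)$. We first bound $d_b$ in both directions.

Since $\rho<1$, Lemma 2 gives $A_k-Z_k\ge c$ for all $k$ above a constant. So by Lemma 3,
$$d_b\ge c\,\Pi_b\qquad\text{for all $b$ above a constant.}\tag{7}$$

For $1\le b\le N/(4\lambda)$, choose an integer $K\in[N/(4\lambda),N/(2\lambda)]$ with $N\pi_K\le C\Pi_b$. Then
$$d_b=d_K+\sum_{b\le k<K}\pi_k(A_{k-1}-Z_{k-1}).$$
By Lemmas 2 and 3, for such $b$ with $\pi_b>0$,
$$d_b\le C\,\Pi_b,\qquad X_b\le Z_{b-1}+\frac{C}{b\pi_b},\qquad Z_{b-1}\le C.\tag{8}$$

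In Steps 1–3, $J$ denotes the integers in $[\delta\ell,L\ell]$, for arbitrary fixed $0<\delta<1<L$. All statements are for large $N$.

**Step 1: the ratio $R_b$ controls the flow.** *For each small fixed $\zeta>0$ there is $\alpha>0$ such that, for $b\in J$ with $\pi_b>0$,*
$$R_b\ge e^{\ell/b}+\zeta\ \Rightarrow\ \pi_{b+1}\le\Lambda^{-\alpha},\qquad\quad R_b\le e^{\ell/b}-\zeta\ \Rightarrow\ \pi_b\le\Lambda^{-\alpha}.$$

The numbers $R=e^{\ell/b}\pm\zeta$ lie in a compact subset of $(1,\infty)$. By (3), $Rg(M)$ crosses $g(N)$ at $M/N=R^{-1/(\lambda-1)}+o(1)$. Also $(e^{\ell/b})^{-b/(\lambda-1)}=1/\Lambda$ and $b\ge\delta\ell$.

Lemma 6 therefore gives, for some $\alpha>0$, $p_b\le\Lambda^{-1-\alpha}$ in the first case and $p_b\ge\Lambda^{-1+2\alpha}$ in the second. Both conclusions follow from (1), since $b+1\le\Lambda^\alpha$.

**Step 2: no atoms, and little mass near zero.** *We have $\max_{b\in J}\pi_b=O(1/\ell)$. If $\delta$ is small, then $P(B<\delta\ell)\le\delta+o(1)$.*

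Suppose $1\le b\le L\ell$ and $\pi_b\ge1/\ell$. By (8), $bX_b=O(\ell)$, so $r_b=(1+o(1))X_b$.

If $b\in J$, Step 1 keeps $R_b$ above a constant greater than 1. Lemma 2 gives $Z_{b-1}\le\gamma+o(1)$. So (8) forces $b\pi_b=O(1)$, which is the first claim.

If $b<\delta\ell$, then (8) gives $R_b\le C\ell/b$. By (3), Lemma 6(b) applies with $M=\lfloor cN(b/\ell)^{1/(\lambda-1)}\rfloor$, and $M\ge2b$ because $\ell=O(\log N)$. Thus
$$p_b\ge\tfrac13\exp\big(-Cb\ln(e\ell/b)\big),$$
where $C$ does not depend on $\delta$. For small $\delta$ this is at least $\Lambda^{-1/2}$. Then (1) gives $\pi_b\le(b+1)\Lambda^{-1/2}<1/\ell$, a contradiction.

So $\pi_b<1/\ell$ for all $1\le b<\delta\ell$. Also $\pi_0\le1/\Lambda$, and the second claim follows.

**Step 3: no gaps.** *Fix $\alpha,\eta>0$. If $b\in J$ and $\pi_b\le\Lambda^{-\alpha}$, then $\Pi_b\le\eta$.*

Suppose that $k\ge b$, that $\pi_k\le\Lambda^{-\alpha}2^{b-k}$, and that $\Pi_k>\eta/2$. Then $\pi_k>0$ and $k<N$. Using $(N-k)/N\ge1/(k+1)$ and (7),
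$$r_k\ge\frac{X_k}{k+1}\ge\frac{d_k}{k(k+1)\pi_k}\ge\frac{c\eta\Lambda^\alpha2^{k-b}}{k(k+1)}\ge\frac{c\eta\Lambda^\alpha}{b(b+1)}.$$
This tends to infinity uniformly in $k$. So the height $M$ in Lemma 6(a) is $o(N)$. As $k\ge\delta\ell$, we get $p_k\le1/\Lambda$, and hence $\pi_{k+1}\le\pi_k/2$.

By induction, the bound on $\pi_k$ persists until $\Pi_k\le\eta/2$. Therefore $\Pi_b\le2\Lambda^{-\alpha}+\eta/2\le\eta$.

**Step 4: the hazard rate.** Fix $t>0$ and small $\delta,\eta>0$. Let $b^*$ be the least level with $\Pi_{b^*+1}\le\eta$. By Step 2, $b^*\ge\delta\ell$.

Apply Steps 1 and 3 on $[\delta\ell/2,2L\ell]$. Uniformly over $b<b^*$ in $[\delta\ell-1,L\ell]$, they give $R_b=e^{\ell/b}+o(1)$. At these levels, the definition of $R_b$ and Lemma 2 give
$$X_b=\gamma e^{\ell/b}+o(1),\qquad Z_b=\gamma+o(1),\qquad A_b=\lambda+o(1).$$

Put $q(u)=1/(u(e^{1/u}-1))$. This function is continuous, lies in $(0,1]$, and tends to 1 as $u\to\infty$. For $b\in J$ with $b<b^*$, the definition of $d_b$ now gives
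$$\pi_b=(1+o(1))\,\frac{q(b/\ell)}{\gamma\ell}\,d_b.\tag{9}$$
By (7), $\pi_b/\Pi_b\ge c/\ell$ whenever $\ell\le b<\min(b^*,L\ell)$, with $c$ independent of $L$. Choosing $L$ large in terms of $\eta$ therefore ensures $b^*\le L\ell$.

**Step 5: the limit.** For $\delta\ell\le b<b^*$, Lemma 3, (7) and (8) give
$$d_b=(\lambda-\gamma+o(1))(\Pi_b-\Pi_{b^*+1})+d_{b^*+1}=(\lambda-\gamma)\Pi_b+O(\eta)+o(1).$$
Here and below, the $O(\cdot)$ constants depend only on $\lambda$ and $\gamma$. Substituting into (9),
$$\Pi_{b+1}=\Big(1-\Big(\frac\lambda\gamma-1\Big)\frac{q(b/\ell)}\ell\Big)\Pi_b+\frac{O(\eta)+o(1)}\ell.$$
The recursion starts from $\Pi_{\lceil\delta\ell\rceil}=1-O(\delta)$, and its multipliers lie in $[0,1]$. Therefore
$$\Pi_b=\Psi(b/\ell)+O(\delta+t\eta)+o(1)\qquad\text{for }\delta\ell\le b\le\min(b^*,\lceil t\ell\rceil).$$

By Step 2, $\Pi_{b^*}\le\eta+o(1)$. Since $\Psi(t)>0$, this rules out $b^*<\lceil t\ell\rceil$ when $\delta$ and $\eta$ are small. Letting $\delta,\eta\to0$ proves the limit law.

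Finally, (8) gives $x_b\le C(b\pi_b+1)/N$ for $1\le b\le t\ell$. So the superstar is busy with probability at most $O(t\ell/N)+P(B>t\ell)$. Let $N\to\infty$ and then $t\to\infty$. ∎

### B.3 Proof of Proposition 2

The ranking is independent of $S$. So whatever other firms do, the payoff from height $h$ is a positive constant times $g(h)$, and the top is uniquely optimal.

Let $W=N+\lambda-1$. Candidate $i$ then receives offers in an independent Poisson stream of rate $\Lambda w_i/W$. She is therefore busy with probability $\Lambda w_i/(W+\Lambda w_i)$, independently of the others. Summing over $i$ gives the claim. ∎

## C Proofs for Section 6

Put $\omega=e^\theta$, so that $1\le w_i\le\omega$. Write $w(G)=\sum_{i\in G}w_i$.

**Proof of Lemma 4.** Let $n=|G|$ and $\alpha_i=w_i/w(G)=P(I=i)$. Condition on $I=i$. The minimum clock $\tau$ in $G$ is exponential with rate $w(G)$, whatever $i$ is. The residuals $\xi_j=T_j-\tau$, for $j\in G\setminus\{i\}$, are exponentials of rates $w_j$. They are independent of each other, of $\tau$, and of the clocks outside $G$.

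The status vector depends on the residuals only through their multiset. Conditioning on $I=j$ instead of $I=i$ therefore amounts to changing the rate of $\xi_j$ from $w_j$ to $w_i$:
$$P(H\mid I=j)=\mathbb E\Big[\mathbf 1_H\,\frac{w_i}{w_j}\,e^{(w_j-w_i)\xi_j}\ \Big|\ I=i\Big].$$
Averaging over $j$ gives
$$P(H)=\mathbb E[\mathbf 1_HY\mid I=i],\qquad Y=\alpha_i\Big(1+\sum_{j\ne i}e^{(w_j-w_i)\xi_j}\Big).$$

Set $u=\ln(8/\eta)$, and drop from $Y$ the terms with $\xi_j>u$. The truncated terms are independent and lie in $[0,\omega e^{\omega u}/n]$. The $j$th has mean $\alpha_j(1-e^{-w_iu})$, so the truncated version of $Y$ has mean at least $1-\eta/8$. Hoeffding's inequality gives $P(Y<1-\eta/4\mid I=i)\le e^{-cn}$.

Thus $P(H)\ge(1-\eta/4)\big(P(H\mid I=i)-e^{-cn}\big)$, and so
$$P(H\mid I=i)-P(H)\le\tfrac\eta3P(H)+e^{-cn}\qquad\text{for every }i.$$
The left side has $\alpha$-average zero. Its absolute value therefore has $\alpha$-average at most twice the right side, which proves the lemma. ∎

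**Proof of Lemma 5.** Let $\phi_i=w_i(v_i-m(2\theta))/\omega$ and $\Phi(S)=\sum_{i\in S}\phi_i$. Then $|\phi_i|\le1$ and $\sum_iw_i\phi_i=0$. Moreover,
$$|\langle v\rangle_S-m(2\theta)|\le\omega|\Phi(S)|/|S|.$$
After rescaling $\eta$, it suffices to bound $P(B=b,\ \Phi(S)>\eta b)$. The same argument applies to $-\phi$.

Put $s=\eta/16$ and $z_i=e^{s(\phi_i-\eta/2)}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $z_i-1\le s(\phi_i-\eta/4)\le1$. For $u\in[0,1]$, define
$$V_u(S)=\prod_{i\in S}\big(1+u(z_i-1)\big),\qquad Q(u)=\mathbb EV_u(S).$$
Note that $0<V_u(S)\le e^B$.

We apply the generator of the market to $V_u$. Separations contribute $-u\,\partial_uV_u(S)$. Hires contribute $uV_u(S)\psi(S)$, where
$$\psi(S)=\Lambda\,\mathbb E[z_I-1;\text{hire}\mid S]$$
and $I$ is the first free candidate. Stationarity gives $Q'(u)=\mathbb E[V_u(S)\psi(S)]$.

Let $\delta=\eta/(16\omega)$, and take $a\le\delta/14$. If $|S|\le\delta N$, then
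$$|\langle\phi\rangle_{S^c}|\le\frac{\omega\delta}{1-\delta}\le\frac\eta8.$$
Lemma 4, applied with $\eta/8$, then gives $\psi(S)\le2\Lambda e^{-cN/2}\le C$.

For larger $S$ we use $\psi(S)\le\Lambda$. Poisson domination gives
$$\mathbb E[e^B;B>\delta N]\le e^{-\delta N}\,\mathbb Ee^{2B}\le e^{7\Lambda-\delta N}\le e^{-\delta N/2}.$$

Hence $Q'\le CQ+C$. Since $Q(0)=1$, we obtain
$$\mathbb E\,e^{s(\Phi(S)-\eta B/2)}=Q(1)\le C.$$
Markov's inequality now gives $P(B=b,\ \Phi(S)>\eta b)\le Ce^{-s\eta b/2}$. ∎

**Proof of Theorem 3.** We may assume $\Delta\le1$. For $1\le B\le N-1$, let $D$ be the realized payoff from hiring minus that from poaching. Let $D_0=m(\theta)-m(2\theta)/\gamma$. Both lie in $[-1,1]$.

We claim that under any strategy, for any event $H$ determined by the status vector and an independent coin, and for $1\le b\le N-1$,
$$\big|\mathbb E[D-D_0;\ H,\ B=b]\big|\le\tfrac\Delta2\,P(H,B=b)+Ce^{-cb}.\tag{10}$$

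Put $\eta=\Delta/8$ and $\delta=\eta/\omega$. Take $a\le\delta/4$ small enough for Lemma 5. If $b>\delta N$, then $\pi_b\le e^{(e-1)\Lambda-b}\le e^{-b/2}$, and (10) follows.

If $b\le\delta N$, then $|\langle v\rangle_{S^c}-m(\theta)|\le w(S)/w([N])\le\eta$. By Lemma 5, busy sets of size $b$ with $|\langle v\rangle_S-m(2\theta)|>\eta$ have total probability at most $Ce^{-cb}$. For every other $S$ of size $b$, apply Lemma 4 to $S$ and to $S^c$, each of which has at least $b$ members. The four errors of size $\eta$ add up to $\Delta/2$, which proves (10).

*Part 1.* Here $D_0\le-\Delta$. Consider the deviation that poaches whenever $B\ge k$ and otherwise follows the given strategy. By (10), its gain is at least
$$\tfrac\Delta2\,P(\text{hire},\,B\ge k)-Ce^{-ck}.$$
This gain is at most $\varepsilon$. So by (1),
$$\mathbb E[B;B>k]=\Lambda\,P(\text{hire},\,B\ge k)\le C\Lambda(\varepsilon+e^{-ck}).$$
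Taking $\varepsilon=0$ gives the tail bound. Taking $k=\lceil c^{-1}\ln\Lambda\rceil$ gives the bound on $\mathbb EB$.

*Part 2.* Here $D_0\ge\Delta$. When firms hire whenever possible, (1) shows that $B$ is Poisson with mean $\Lambda$, conditioned to be at most $N$. Hence $\mathbb EB=\Lambda(1-\pi_N)\ge\Lambda(1-e^{-cN})$.

A deviation that poaches on an event $H$ gains $-\mathbb E[D;H,\,1\le B\le N-1]$. By (10), this is at most
$$P(B<\Lambda/2)+\sum_{b\ge\Lambda/2}Ce^{-cb}\le Ce^{-c\Lambda}.\qquad∎$$
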